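# Exact Cross Validation of Kernel Quantile Regression at All Quantiles in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset (2009) showed that the cross-validated solution of kernel quantile regression can be tracked exactly as the quantile varies, by following every knot and validation crossing of the regularization path. He estimated heuristically that this takes about $n^2$ events and between $n^3$ and $n^4$ operations. We prove smaller bounds for i.i.d. data with analytic conditional quantiles and kernels such as the Gaussian. Up to logarithmic factors, only $\sqrt n$ candidates per quantile need to be examined, the cross-validated path has at most $n^{3/2}$ pieces, and it can be computed exactly in $n^2$ operations. The bounds hold in expectation on an event of probability at least $1-n^{-10}$, with regularization allowed to be superpolynomially small. For positive noise densities we also prove that the entire solution surface has $n^2$ pieces up to logarithmic factors, as Rosset conjectured.

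## 1. Introduction

Let $(x_i,y_i)_{i=1}^n$ be a training sample and $(\tilde x_j,\tilde y_j)_{j=1}^N$ a validation sample, all drawn independently from one distribution. Kernel quantile regression (KQR) estimates the conditional $\tau$-quantile $q_\tau(x)$ by

$$\hat f(\tau,\lambda)=\arg\min_{f=b+h}\ \sum_{i=1}^n L_\tau(y_i-f(x_i))+\frac\lambda2\|h\|^2. \tag{1}$$

Here $L_\tau(r)=r(\tau-1\{r<0\})$, $b$ is an intercept, and $h$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of a kernel $K$. Selecting $\lambda$ on the validation sample gives a family of *bi-level* problems,

$$\lambda^*(\tau)\in\arg\min_{\lambda\in\Lambda}\ \sum_{j=1}^N L_\tau\big(\tilde y_j-\hat f(\tau,\lambda)(\tilde x_j)\big). \tag{2}$$

We call $\tau\mapsto\hat f(\tau,\lambda^*(\tau))$ the *cross-validated path*.

Li et al. (2007) and Takeuchi et al. (2009) computed the solution of (1) as one parameter varies. Rosset (2009, Theorems 2 and 3, Corollary 4, Proposition 5) solved the whole family (2). He proved that the optimum is attained at a *knot* of the $\lambda$-path or at a *validation crossing*, where a validation residual vanishes, and that these points move piecewise linearly with $\tau$. His algorithm follows all of them, and so maps the entire surface $\hat f(\tau,\lambda)$. For $N$ comparable to $n$, his informal analysis suggests about $n$ candidates per quantile, $n^2$ events, and between $n^3$ and $n^4$ operations. Gu et al. (2015) similarly map a two-parameter surface to cross validate cost-sensitive support vector machines.

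Little has been proved about the cost of such methods. Support vector machine paths can be exponentially long (Gärtner et al., 2012), and exact validation of the Lasso parameter is NP-hard (Sharma, 2026). On random data, polynomial bounds are known for the one-parameter paths of unpenalized linear quantile regression (Portnoy, 1991) and the Lasso (Li and Singer, 2018). Liu et al. (2025, Appendix B.4.4) report that no such bound is available for general KQR. Other methods certify a regularization parameter up to a tolerance, for one fixed loss (Shibagaki et al., 2015; Ndiaye et al., 2019).

Our goal is to show that the exact cross-validated path is cheaper than the surface on which it lies. Ignoring logarithmic factors, we reduce the number of candidates per quantile to $\sqrt n$ (Corollary 6). Our main result, Theorem 7, bounds the number of pieces of the path by $n^{3/2}$ and computes them in $n^2$ operations, the same order as forming the kernel matrix. The surface itself has at least $n^2$ pieces (Theorem 8).

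These results need distributional assumptions, which Rosset's structural results do not. Our algorithm is exact with high probability, and it searches a range $\Lambda$ that is superpolynomially wide but bounded.

Section 2 shows that the part of the surface within distance $r$ of the true quantile function has at most about $n^2r$ pieces. Section 3 shows that $r\approx n^{-1/2}$ suffices for (2), and Section 4 gives the algorithm. Section 5 treats the entire surface. Section 6 verifies the assumptions in examples, including both of Rosset's simulation models.

## 2. The Quantile Regression Solution Surface

The covariates lie in $[0,1]^p$ with $p$ fixed, and $n/C\le N\le Cn$. The quantile ranges over a fixed compact interval $T\subset(0,1)$. We fix any $\nu\ge2$ and put

$$\ell=(\log n)^\nu,\qquad \lambda_0=e^{-\ell},\qquad \Lambda=[\lambda_0,1/\lambda_0].$$

The letters $C,c$ denote positive constants, and $n$ is sufficiently large. We write $a\lesssim b$ for $a\le C\ell^{c}b$, where the exponent depends only on $p$. We make three assumptions.

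- **(A1)** Every $h\in\mathcal H$ satisfies $\|h\|_{C^2}\le C\|h\|$. For every $d\ge 1$, it is within $Ce^{-cd}\|h\|$ in $C^2$ norm of a polynomial of degree at most $d$.
- **(A2)** The density of $X$ lies between $c$ and $C$. The conditional density of $Y$ is at most $C$. For some constant $\rho>0$, it is at least $c$ wherever $|y-q_\tau(x)|\le2\rho$ for some $\tau\in T$.
- **(A3)** For every $\tau\in T$ and real $k\ge1$, some model $g=b+h$ satisfies $\|g-q_\tau\|_\infty\le e^{-k}$ and $\|h\|^2\le Ce^{k^2}$.

By (A2), $\|q_\tau-q_{\tau'}\|_\infty\le C|\tau-\tau'|$. We write $g_\tau$ for the model in (A3) with $k=\log n$.

### 2.1 Cells and Events

Put $\phi(x)=K(\cdot,x)$ and $\phi_i=\phi(x_i)$. The Karush-Kuhn-Tucker (KKT) conditions for (1) are

$$\lambda h=\sum_i\theta_i\phi_i,\qquad \sum_i\theta_i=0,\qquad \tau-1\le\theta_i\le\tau, \tag{3}$$

with $\theta_i=\tau$ for a positive residual and $\theta_i=\tau-1$ for a negative one. The *status* of a training observation is $\mathcal R$ if $\theta_i=\tau$, $\mathcal L$ if $\theta_i=\tau-1$, and $\mathcal E$ (the *elbow*) otherwise. The status of a validation observation is the sign of its residual. A *pattern* is a list of statuses.

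A training observation is *critical* if its residual is zero and $\theta_i\in\{\tau-1,\tau\}$. A validation observation is critical if its residual is zero. A point $(\tau,\lambda)$ with a critical observation is a *critical point*; these are the knots and validation crossings. A point with two critical observations is an *event*.

The intercept need not be unique when $n\tau$ is an integer, and we leave out these finitely many quantiles. They divide the interior of $T$ into $O(n)$ open intervals. The product of such an interval with $\Lambda$ is a *strip*. We draw $\tau$ horizontally, so a strip has a bottom line, a top line and a vertical midline.

To *pin* training observation $i$ is to replace its loss by $-\theta_if(x_i)$, with $\theta_i$ prescribed as $\tau$ or $\tau-1$. We pin at most four observations at a time, and regard $\hat f$ as the fit with none pinned. Conditions (3) still apply, with no restriction on pinned residuals. A pinned fit does not depend on the pinned responses. Moreover, pinning an observation at a bound that its multiplier already attains leaves the fit unchanged.

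**Lemma 1** *The following statements hold almost surely within the strips.*

*(a) Every pinned fit $f$ and its multipliers are unique and continuous, and $\lambda f$ is piecewise affine in $(\tau,\lambda)$ with finitely many pieces.*

*(b) No point has three critical observations, and there are finitely many events. A line fixed in advance contains finitely many critical points and no event.*

*(c) At a point fixed in advance, with at most two observations pinned, no unpinned observation is critical.*

**Proof** The component $h$ is unique by strict convexity. As a function of $b$, the objective has slopes of the form $\text{integer}-n\tau$. They run from negative to positive and never vanish, so $b$ is unique. Also $\mathcal E\ne\emptyset$, because $\sum_i\theta_i=0$ and $n\tau$ is not an integer.

Suppose the vectors $(1,\phi_i)$ are linearly dependent over some index set. Interpolating those responses then requires a nontrivial linear equation in them, which has probability zero. Hence these vectors are independent over the unpinned observations with zero residual, and $\theta$ is unique. Continuity follows because solutions are locally bounded and the KKT conditions are closed. Given the training statuses, the equations $\sum_i\theta_i=0$ and $\lambda f(x_i)=\lambda y_i$, $i\in\mathcal E$, form a nonsingular system for $(\lambda b,\theta_{\mathcal E})$. Its solution is affine in $(\tau,\lambda)$. This proves (a).

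Now suppose $k\le3$ given observations are critical somewhere in a fixed point, line or strip, of dimension $d$. Pin those that are training observations. The vector of their $k$ responses lies in the image of that set under a Lipschitz map, given by the pinned fit, which does not depend on these responses. For $k>d$ the image has measure zero. For $k=d$, almost every vector has finitely many preimages, by the area formula (Evans and Gariepy, 1992). There are finitely many choices of observations and pins, so (b) and (c) follow. ∎

A *cell* is a nonempty set consisting of all noncritical points of a strip that have a given pattern. It is cut out by strict affine inequalities: two for each elbow multiplier, and one for $\lambda$ times each other residual. Thus cells are convex polygons, and they are dense by Lemma 1(c) and Fubini's theorem.

Near any point of a strip, a noncritical observation keeps its status and a critical one has two possible statuses. Each point is therefore in the closure of at most four cells. Crossing a side of a cell, away from events, switches the status of the one observation whose inequality is tight.

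### 2.2 Regular Samples

Let $\mathcal F=\{b+h:\|h\|\le e^{2\ell}\}$. This class contains $g_\tau$ and every pinned fit, since (3) gives $\|h\|\le Cn/\lambda$. Choose $D=O(\ell)$ so that the error in (A1) for degree $D$ is at most $e^{-6\ell}\|h\|$.

Markov's inequality states that $\|\partial_aP\|_\infty\le2d^2\|P\|_\infty$ for a polynomial of degree $d$ on the cube. Applying it near a maximizer of $|P|$ gives the following fact.

**(M)** If $\|u\|_\infty=\delta>0$ and $u$ is uniformly within $\delta/10$ of a polynomial of degree at most $d$, then $u$ has constant sign and $|u|\ge\delta/2$ on a box of volume at least $cd^{-2p}$.

Consider the sets $\{(x,y):x\in B,\ P_1(x)<y<P_2(x)\}$, where $B$ is a box or a set $\{P_3>0\}$, and the $P_i$ are polynomials of degree at most $D$. We allow $P_1=-\infty$ and $P_2=\infty$. This class has VC dimension $O(D^p)$. A sample is *$t$-regular* if every such set $A$ satisfies

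$$\big|\#\{i:(x_i,y_i)\in A\}-n\Pr(A)\big|\le\sqrt{tn\Pr(A)}+t.$$

For a class of VC dimension $v$, this holds with probability $1-\eta$ for $t=O(v\log n+\log(1/\eta))$, by the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For the validation sample, replace $n$ by $N$.

Fix $t\lesssim1$ so that the event $\mathcal G$ that both samples are $t$-regular has probability at least $1-n^{-10}$. We discard the null sets of Lemma 1 and write $\mathbb E_{\mathcal G}Z=\mathbb E[Z1_{\mathcal G}]$. Deleting $k$ observations, with $n$ unchanged in the definition, leaves a $(t+k)$-regular sample.

With $F$ the conditional distribution function of $Y$, define the empirical and population excess losses

$$\Delta_n(f)=\sum_i\big[L_\tau(y_i-f(x_i))-L_\tau(y_i-q_\tau(x_i))\big],\qquad \Delta(f)=\mathbb E\int_{q_\tau(X)}^{f(X)}(F(y|X)-\tau)\,dy.$$

**Lemma 2** *A $(t+4)$-regular sample has the following properties, uniformly over $f,f'\in\mathcal F$ and $\tau\in T$. Write $r=\|f-q_\tau\|_\infty$.*

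*(a) The number of observations with $|y_i-f(x_i)|\le s$ is $\lesssim ns+1$. In particular $|\mathcal E|\lesssim1$. A box of volume $\gtrsim1$ contains $\gtrsim n$ covariates.*

*(b) Suppose $r\le\rho$, and put $\delta=\|f'-f\|_\infty$. Let $M$ count the observations with $y_i$ strictly between $f(x_i)$ and $f'(x_i)$ and with $|f'(x_i)-f(x_i)|\ge\delta/2$. Then $\min(\delta,1)\lesssim(M+1)/n$.*

*(c) Every polynomial $P$ of degree at most $D$ satisfies*
$$\Big|\sum_i(\tau-1\{y_i<f(x_i)\})P(x_i)\Big|\lesssim(nr+\sqrt n)\|P\|_\infty.$$

*(d) We have $|\Delta_n(f)-n\Delta(f)|\lesssim r\sqrt n+1$. Each of the bounds $\Delta_n(f)\lesssim1$ and $r\lesssim n^{-1/2}$ implies the other, possibly with a larger power of $\ell$.*

The proof is routine and is given in Appendix A.

### 2.3 Counting Events

The number of critical points is governed by the speed at which the fit moves. Inside a cell this speed involves a factor $1/\lambda$, which can be superpolynomially large. The next lemma shows that averaging over the covariates removes that factor. Write $D_1=\partial_\tau$ and $D_2=\lambda\partial_\lambda$.

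**Lemma 3** *Fix a point of a strip, a radius $r\in[n^{-1/2},\rho]$, and a pinning of a set $I$ of at most two observations. Let $f$ be the pinned fit. Let $\mathcal A$ be the event that the unpinned training sample is $(t+2)$-regular and $\|f-q_\tau\|_\infty\le r$. Then*

$$\mathbb E\big[1_{\mathcal A}\|D_1f\|_\infty\big]\lesssim1,\qquad \mathbb E\big[1_{\mathcal A}\|D_2f\|_\infty\big]\lesssim r,$$

$$\mathbb E\Big[1_{\mathcal A}\sup_{x,x'}\big|D_1f(x)D_2f(x')-D_2f(x)D_1f(x')\big|\Big]\lesssim r.$$

**Proof** *Step 1: the derivatives.* By Lemma 1(c), the pattern is almost surely locally constant. Choose $i_0\in\mathcal E$. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{\phi_i-\phi_{i_0}:i\in\mathcal E\}$, and put $\Gamma=\Pi/\lambda$. By (3),

$$h=h_0+\Gamma\sum_{i\notin\mathcal E}\theta_i(\phi_i-\phi_{i_0}),\qquad f(x)=y_{i_0}+\langle v_x,h\rangle, \tag{4}$$

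where $v_x=\phi(x)-\phi_{i_0}$. The component $h_0=h-\Pi h$ is determined by interpolation of the elbow data alone. Therefore

$$D_kf(x)=\langle v_x,\Gamma w_k\rangle,\qquad w_1=\sum_i(\phi_i-\phi_{i_0}),\qquad w_2=-\lambda h. \tag{5}$$

*Step 2: comparison with covariate derivatives.* We work on $\mathcal A$. By (A1), the map $\phi$ is continuously differentiable into $\mathcal H$. Put $\psi_{ja}=\partial_a\phi(x_j)$. Let $\Psi$ be the operator with columns $\psi_{ja}/\sqrt n$, for $j\notin\mathcal E\cup I$ and $1\le a\le p$. For $g\in\mathcal H$ set

$$[g]=|\Psi^*g|+e^{-\ell}\|g\|.$$

We claim that $\max g-\min g\lesssim[g]$. The left side is at most $p\omega$, where $\omega=\max_a\|\partial_ag\|_\infty$, so we may assume $\omega>e^{-\ell}\|g\|$. Then (A1) and (M) give an index $a$ and a box of volume $\gtrsim1$ on which $|\partial_ag|\ge\omega/2$. By Lemma 2(a), this box contains $\gtrsim n$ covariates indexed outside $\mathcal E\cup I$. Thus $|\Psi^*g|\gtrsim\omega$, proving the claim.

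We now have

$$|\langle v_x,g\rangle|\lesssim[g],\qquad |\langle w_1,g\rangle|\lesssim n[g],\qquad |\langle w_2,g\rangle|\lesssim nr[g]. \tag{6}$$

The first two bounds follow directly from the claim. For the third, write $\langle\lambda h,g\rangle=\sum_i\theta_i(g(x_i)-g(0))$. Outside the $\lesssim1$ indices of $\mathcal E\cup I$, we have $\theta_i=\tau-1\{y_i<f(x_i)\}$. Replace $g-g(0)$ by a polynomial, at a cost of at most $ne^{-6\ell}\|g\|$, and apply Lemma 2(c).

Suppose $|\langle v,g\rangle|\le M[g]$ for all $g$. Applying the Hahn-Banach theorem on the image of $g\mapsto(\Psi^*g,e^{-\ell}g)$ gives $v=\Psi\beta+e^{-\ell}v'$ with $|\beta|,\|v'\|\le M$. Since $\|\Gamma\|\le e^\ell$,

$$\|\Gamma^{1/2}v-\Gamma^{1/2}\Psi\beta\|\le M/\sqrt n.$$

Let $s_1$ be the trace of $\Psi^*\Gamma\Psi$, and let $s_2$ be the sum of its $2\times2$ principal minors. The map $\Gamma^{1/2}\Psi$ expands lengths by at most $\sqrt{s_1}$ and areas by at most $\sqrt{s_2}$. By (5), the determinant in the lemma is the inner product of the bivectors $\Gamma^{1/2}v_x\wedge\Gamma^{1/2}v_{x'}$ and $\Gamma^{1/2}w_1\wedge\Gamma^{1/2}w_2$. Hence (6) bounds the three quantities in the lemma, up to $\lesssim$, by

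$$n\Big(s_1+\frac1n\Big),\qquad nr\Big(s_1+\frac1n\Big),\qquad n^2r\Big(s_2+\frac{s_1}n+\frac1{n^2}\Big).$$

It remains to prove

$$\mathbb E[1_{\mathcal A}s_1]\lesssim n^{-1},\qquad \mathbb E[1_{\mathcal A}s_2]\lesssim n^{-2}. \tag{7}$$

*Step 3: moving one or two coordinates.* Fix $d\in\{1,2\}$ distinct pairs $(j,a)$ with $j\notin I$. Let $z\in[0,1]^d$ list the corresponding coordinates $x_{ja}$, and let $J$ be the set of observations involved. Let $S$ be the $d\times d$ matrix with entries $\langle\psi_{ja},\Gamma\psi_{j'a'}\rangle$. There are $O(n^d)$ such choices, each entering $s_d$ with weight $n^{-d}$. So (7) follows from

$$\mathbb E\big[1_{\mathcal A}1\{J\cap\mathcal E=\emptyset\}\det S\big]\lesssim n^{-d}. \tag{8}$$

When $J\cap\mathcal E=\emptyset$, one of at most four ways of also pinning $J$ leaves $f$ and $\Gamma$ unchanged. Fix one of them. Condition on all data except $z$ and the responses in $J$, and write $f_z$ for the fit with $I\cup J$ pinned. It does not depend on those responses, and $z$ has a bounded conditional density.

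We may assume that the sample outside $I\cup J$ is $(t+4)$-regular and that $\|f_{z_0}-q_\tau\|_\infty\le r$ for some $z_0$. Otherwise there is no contribution to (8). Let $U$ be the open set of $z\in(0,1)^d$ at which $f_z$ has no critical unpinned training observation. It suffices to show that $\int_U\det S\,dz\lesssim n^{-d}$, with $S$ computed from $f_z$.

For any $z$, put $u=f_z-f_{z_0}$ and $\delta=\|u\|_\infty$. Subtract the two versions of (3) and pair with $u$. An unpinned observation contributes $(\theta_i(z)-\theta_i(z_0))u(x_i)\le0$. This contribution equals $-|u(x_i)|$ if $y_i$ is strictly between the two fits. The observations in $I$ contribute zero, and those in $J$ contribute at most $4\delta$. With $M$ as in Lemma 2(b),

$$0\le\lambda\|h_z-h_{z_0}\|^2\le4\delta-M\delta/2.$$

Thus $M\le8$ unless $\delta=0$, and Lemma 2(b) gives $\delta\lesssim1/n$. By (A1) and Markov's inequality, there is an $\varepsilon\lesssim1/n$ with

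$$\|f_z-f_{z_0}\|_{C^2}\le\varepsilon\quad\text{for all }z. \tag{9}$$

*Step 4: convexity.* Let $V(f)$ be the pinned objective with the terms for $J$ omitted. Define

$$\Phi(z)=\max_{z'}\Big\{-V(f_{z'})+\sum_{j\in J}\theta_j\,(f_{z'}-f_{z_0})(x_j(z))+\varepsilon|z|^2\Big\}.$$

By (9), each function in braces is convex in $z$ and has partial derivatives bounded by $3\varepsilon$. So $\Phi$ is convex, with the same bound wherever it is differentiable.

Optimality of $f_z$ means that the maximum is attained at $z'=z$. On $U$ the pattern is locally constant, and (4) gives $\partial h_z/\partial x_{ja}=\theta_j\Gamma\psi_{ja}$. Thus $\Phi$ is differentiable on $U$, with

$$\frac{\partial\Phi}{\partial x_{ja}}=\theta_j\,\partial_a(f_z-f_{z_0})(x_j)+2\varepsilon x_{ja}.$$

Differentiate once more. The Hessian of $\Phi$ is the matrix $\big(\theta_j\theta_{j'}\langle\psi_{ja},\Gamma\psi_{j'a'}\rangle\big)$ plus the positive semidefinite Hessian of the maximizing function in braces. Since $|\theta_j|\ge\min(\tau,1-\tau)\ge c$, we get $\det S\le C\det\nabla^2\Phi$ on $U$.

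The gradient of a convex function is injective on the set where its Hessian is positive definite. A change of variables gives

$$\int_U\det\nabla^2\Phi\,dz\le\operatorname{vol}\big([-3\varepsilon,3\varepsilon]^d\big)\lesssim n^{-d}.$$

This proves (8). ∎

The last inequality is the classical gradient-image argument for the Monge-Ampère measure (Gutiérrez, 2001). We now convert speeds into counts by the Kac-Rice method (Azaïs and Wschebor, 2009). Withholding the random value that triggers a change is also a familiar device in smoothed analysis (Beier et al., 2007).

**Theorem 4** *For $n^{-1/2}\le r\le\rho$, let $\Omega_r$ be the set of points of the strips where $\|\hat f(\tau,\lambda)-q_\tau\|_\infty\le r$. The following bounds hold for the expectations $\mathbb E_{\mathcal G}$.*

*(a) A fixed vertical line has $\lesssim nr$ critical points in $\Omega_r$, and a fixed horizontal line has $\lesssim n$.*

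*(b) There are $\lesssim n^2r$ events in $\Omega_r$.*

*(c) The cells contained in $\Omega_r$ have $\lesssim n^2r$ sides in total.*

**Proof** Let $G:\Omega\subset\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $Y$ be a random vector with density at most $C$. The area formula gives

$$\mathbb E\,\#\{s\in\Omega:G(s)=Y\}\le C\int_\Omega|\det\nabla G|. \tag{10}$$

For (b), choose two observations, and choose pins for those that are training observations. Condition on everything except their two responses. In each strip, apply (10) in the coordinates $(\tau,\log\lambda)$. Take $G$ to be the pinned fit at the two covariates, and $\Omega$ the set where the event $\mathcal A$ of Lemma 3 holds. Neither depends on the two responses.

On $\mathcal G$, every event in $\Omega_r$ is counted by one of these $O(n^2)$ choices. The parameter domain has area at most $2\ell$. By Fubini's theorem and Lemma 3, each choice contributes $\lesssim r$. This proves (b). The same argument with one observation and $d=1$ proves (a).

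For (c), mark the events in $\Omega_r$, and also the critical points in $\Omega_r$ on the top lines, bottom lines and midlines. By (a) and (b), the expected number of marks is $\lesssim n^2r$. Consider a cell contained in $\Omega_r$. Each corner strictly between the vertical boundaries of its strip has two tight constraints, and is therefore marked. The cell has at most four other corners.

If the cell misses the midline, its corner closest to the midline is marked. If it meets the midline, then either its closure contains a mark or it contains the entire midline. The latter happens at most once per strip. Each mark belongs to the closure of at most four cells, and (c) follows. ∎

## 3. Locating the Bi-level Optimum

The validation loss is not convex in $\lambda$, but the training loss is monotone. This lets us control the whole stretch of the $\lambda$-path leading up to a minimizer.

**Theorem 5** *On $\mathcal G$, for every $\tau$ in a strip and every minimizer $\lambda^*$ of (2),*

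$$\|\hat f(\tau,\lambda)-q_\tau\|_\infty\lesssim n^{-1/2}\qquad\text{for all }\lambda\in[\lambda_0,\lambda^*].$$

**Proof** Comparing with $g_\tau$ in (1) gives

$$\Delta_n(\hat f(\tau,\lambda_0))\le n\|g_\tau-q_\tau\|_\infty+C\lambda_0e^{(\log n)^2}\le C.$$

By Lemma 2(d), the fit at $\lambda_0$ is within $\lesssim n^{-1/2}$ of $q_\tau$. The same lemma, applied to the validation sample, shows that its excess validation loss is $\lesssim1$. The excess validation loss at $\lambda^*$ is no larger. Hence the fit at $\lambda^*$ is also within $\lesssim n^{-1/2}$ of $q_\tau$, and its excess training loss is $\lesssim1$.

Comparing the optimality inequalities at two values of $\lambda$ shows that $\|h\|$ is nonincreasing and the training loss is nondecreasing in $\lambda$. Thus $\Delta_n(\hat f(\tau,\lambda))\lesssim1$ throughout $[\lambda_0,\lambda^*]$. A final use of Lemma 2(d) gives the result. ∎

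On a cell, the validation loss has the form

$$A(\tau)+B(\tau)/\lambda, \tag{11}$$

with $A$ affine and $B$ quadratic. It is monotone in $\lambda$, so the minimum in (2) is attained at a critical point or an endpoint of $\Lambda$. This is Rosset's Theorem 3. Theorems 4(a) and 5 now show how few of these candidates matter.

**Corollary 6** *Fix $\tau$ in a strip. Let $Z$ be the number of knots and validation crossings between $\lambda_0$ and the largest minimizer of (2). Then $\mathbb E_{\mathcal G}Z\lesssim\sqrt n$.*

## 4. The Algorithm

The *pilot* of a strip is the fit $\bar f$ at the bottom of its midline. We explore only the cells whose training pattern is close to that of the pilot. Observations far from the pilot are aggregated, as in the preprocessing method of Portnoy and Koenker (1997) and its version for quantile grids by Chernozhukov et al. (2019). The last step is the lower envelope computation used by Rosset. The constant $\kappa$ is sufficiently large and depends only on $p$.

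**Algorithm 1.** *Input:* the data and the pilot of the first strip.

Follow the solution along $\lambda=\lambda_0$ as $\tau$ increases. At each pilot $\bar f$, do the following.

1. Let $\mathcal W$ contain the training and validation observations with $|y-\bar f(x)|\le\ell^{2\kappa}/\sqrt n$.
2. Run a graph search through the cells of the strip, starting at the pilot's cell. Compute each polygon from the inequalities for $\mathcal W$ alone. Cross a side whenever the neighboring pattern is new and at most $\ell^\kappa\sqrt n$ of its training statuses differ from the pilot's.
3. Restrict (11) to every nonvertical side of every visited cell. Output the lower envelope of these functions of $\tau$, with a side attaining each piece.

Rosset's algorithm takes an entire $\lambda$-path as input, whereas this one takes a single fit.

Inside a strip, following the bottom line means switching one status at each knot. At a boundary $\tau=k/n$, take the limit of the solution from the left. There are two cases.

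- *Some multiplier is strictly between its bounds.* Its observation has zero residual in every solution, so the intercept is unique. This remains true after pinning a critical observation, and the argument for Lemma 1(c) shows that almost surely there is none. The training pattern continues into the next strip.
- *All multipliers are at bounds.* Exactly $k$ of them equal $\tau-1$. The function $h$ belongs to a finite set determined by the covariates, so the numbers $y_i-h(x_i)$ are almost surely distinct. Among the observations with $\theta_i=\tau$, put the one with the smallest such number in $\mathcal E$, and leave all others at their bounds. Its multiplier is then $\tau-(n\tau-k)$, and the KKT conditions hold for $\tau$ slightly above $k/n$.

We remove the null sets in these two cases from $\mathcal G$.

### 4.1 Correctness and Computational Complexity

We count exact real operations. A kernel evaluation or the solution of a cubic equation counts as one operation.

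**Theorem 7** *Assume (A1)–(A3). On the event $\mathcal G$, which has probability at least $1-n^{-10}$, Algorithm 1 returns an exact global minimizer $\lambda^*(\tau)$ of (2), with its fit, simultaneously for all $\tau$ in the strips. On each output piece, $\lambda^*$, $\lambda^*b$ and $\theta$ are affine in $\tau$. Moreover,*

$$\mathbb E_{\mathcal G}[\text{number of pieces}]\lesssim n^{3/2},\qquad \mathbb E_{\mathcal G}[\text{number of operations}]\lesssim n^2.$$

**Proof** *The computed polygons are correct.* By Theorem 5, $\|\bar f-q_\tau\|_\infty\lesssim n^{-1/2}$ throughout the strip. Call a cell *admissible* if at most $\ell^\kappa\sqrt n$ of its training statuses differ from the pilot's. An observation strictly between two fits has different statuses under them. Lemma 2(b) therefore gives, on the closure of an admissible cell,

$$\|\hat f-\bar f\|_\infty\le C\ell^{c+\kappa}/\sqrt n<\ell^{2\kappa}/\sqrt n. \tag{12}$$

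Here $c$ does not depend on $\kappa$, and we take $\kappa>c$. No inequality for an observation outside $\mathcal W$ is tight on this closure. By convexity, omitting these inequalities leaves the polygon unchanged. By induction, the search visits only true cells and identifies their neighbors correctly.

*The search reaches the optimum.* Fix $\tau$ and a minimizer $\lambda^*$. Travel along the bottom line from the pilot to $(\tau,\lambda_0)$, and then vertically to $(\tau,\lambda^*)$. By Theorem 5, every fit on this route is within some $s\lesssim n^{-1/2}$ of $\bar f$. In a cell whose closure meets the route, only observations with $|y-\bar f(x)|\le s$ can have changed status. There are $\lesssim\sqrt n$ of these by Lemma 2(a), so the cell is admissible once $\kappa$ is large enough.

For all but finitely many $\tau$, the route avoids events and runs along no vertical side. Its successive cells are then neighbors, and all are visited. By (11), the minimum is attained on a nonvertical side of a visited cell. The remaining values of $\tau$ follow by continuity, since a limit of minimizers within a strip is a minimizer.

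*The number of pieces.* By (12), every visited cell lies in $\Omega_r$ for $r=2\ell^{2\kappa}/\sqrt n$. By Theorem 4(c), their expected total number of sides is $\lesssim n^{3/2}$.

On a nonvertical side, $\lambda$ is affine in $\tau$, so (11) is a quadratic divided by a positive affine function. Two such functions coincide or agree at no more than three points. We break identical ties by index. The lower envelope of $m$ such functions, each defined on an interval, has $O(m\log m)$ pieces and can be computed in $O(m\log^2m)$ operations (Sharir and Agarwal, 1995).

To control the logarithms, note that a strip has at most $\exp(O(n))$ cells, but a much better bound is available. The proof of Theorem 4 bounds $\mathbb E_{\mathcal G}m$ by a polynomial in $n$. We may thus remove from $\mathcal G$ an event of probability at most $n^{-11}$, off which $m\le n^{C}$ in every strip. We choose $t$ with room for this removal, so that still $\Pr(\mathcal G)\ge1-n^{-10}$; all earlier bounds remain valid on the smaller event. Then $\log m\lesssim1$. This proves the bound on the pieces, and the same bound on the cost of Step 3.

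*The cost of the bottom line.* Write $\theta_j=\tau-\alpha_j$. For any linear functional $\xi$ on models,

$$\lambda\xi(\hat f)=\lambda b\,\xi(1)+\tau\sum_{j=1}^n\xi(\phi_j)-\sum_{j\in\mathcal L}\xi(\phi_j)-\sum_{j\in\mathcal E}\alpha_j\xi(\phi_j). \tag{13}$$

We store the first two sums for evaluation at each of the $n+N$ covariates. Initialization costs $O(n^2)$, and a status change alters each stored sum by at most one term. Since $|\mathcal E|\lesssim1$, we can form and solve the elbow system in $\lesssim1$ operations. Each residual is then available, as a function of $(\tau,\lambda)$, in $\lesssim1$ further operations.

A knot or a strip boundary therefore costs $\lesssim n$. Their expected number is $\lesssim n$ by Theorems 4(a) and 5. Forming $\mathcal W$ also costs $\lesssim n$ per strip.

*The cost of the validation sums.* Let $\mathcal B$ be the set of validation observations below the current pilot, and put

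$$\xi_1(f)=\sum_{j=1}^Nf(\tilde x_j),\qquad \xi_2(f)=\sum_{j\in\mathcal B}f(\tilde x_j).$$

On an admissible cell the validation loss equals

$$\tau\Big(\sum_j\tilde y_j-\xi_1(\hat f)\Big)-\Big(\sum_{j\in\mathcal B}\tilde y_j-\xi_2(\hat f)\Big),$$

plus corrections from observations in $\mathcal W$ whose signs have changed. We store $\xi_1(\phi_i)$ and $\xi_2(\phi_i)$ for all $i$. Initialization costs $O(n^2)$, each change to $\mathcal B$ costs $O(n)$, and forming the sums in (13) costs $O(n)$ per strip.

If consecutive pilots differ in $k$ training statuses, Lemma 2(b) puts them within $\lesssim(k+1)/n$ of each other. By Lemma 2(a), $\mathcal B$ then changes in $\lesssim k+1$ places. The expected total number of changes is thus $\lesssim n$, and their cost is $\lesssim n^2$.

*The cost of the search.* By Lemma 2(a), $|\mathcal W|\lesssim\sqrt n$. For each visited cell we keep the statuses in $\mathcal W$ and the sums in (13) for $\mathcal W$, $\xi_1$ and $\xi_2$. Computing its inequalities, intersecting the half-planes and finding (11) costs $\lesssim\sqrt n$. The same bound covers forming a neighbor's record and looking it up in a balanced search tree. Multiplying by the expected number of sides gives $\lesssim n^2$. ∎

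## 5. Extension to the Entire Surface

We now determine the size of the surface that Rosset's algorithm traces.

**Theorem 8** *Assume (A1)–(A3).*

*(a) If $q_\tau$ is nonconstant for some $\tau\in T$, then on $\mathcal G$ the cells have $\gtrsim n^2$ distinct training patterns.*

*(b) If the conditional density of $Y$ is bounded away from zero on every compact set of $(x,y)$, then the total number $Z$ of cells and events satisfies $\mathbb E_{\mathcal G}Z\lesssim n^2$.*

**Proof** (a) By continuity, $\max q_\tau-\min q_\tau\ge c_0>0$ on an interval of quantiles. This interval contains at least $cn$ midlines. At the bottom of each, the fit is within $o(1)$ of $q_\tau$. At the top it is within $Cne^{-\ell}$ of a constant.

Follow such a midline upward until the distance from $q_\tau$ first equals $\min(\rho,c_0/3)$. Each training pattern occupies an interval of this stretch, over which the fit moves by $\lesssim1/n$, by Lemma 2(b). Hence the midline meets $\gtrsim n$ training patterns. By (3), a pattern satisfies $|\mathcal L|<n\tau<|\mathcal L|+|\mathcal E|$, so it occurs in $\lesssim1$ strips. Summing over the midlines proves (a).

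(b) We show that on $\mathcal G$ the distance $\delta=\|\hat f-q_\tau\|_\infty$ is bounded by a constant at every point. Put $w=\max\{4,\log(n/\lambda)\}\le2\ell$. If $w>4$, compare $\hat f$ with the model in (A3) for $k=\sqrt w/2$. If $w=4$, compare it with the constant $q_\tau(0)$. In both cases,

$$\Delta_n(\hat f)\le Cne^{-\sqrt w/2}.$$

We have $\|h\|\le Ce^w$. By (A1), and (A3) with $k=1$, the function $\hat f-q_\tau$ is within $3$ of a polynomial of degree $O(w)$. If $\delta\ge30$, then (M) and (A2) give $\Delta(\hat f)\ge cw^{-2p}\delta$. Lemma 2(d) then gives $\Delta_n(\hat f)\ge cnw^{-2p}\delta/2$. Hence

$$\delta\le Cw^{2p}e^{-\sqrt w/2}\le C.$$

Under the hypothesis of (b), assumption (A2) holds with $\rho$ equal to any constant, in particular this bound on $\delta$. Apply Theorem 4 with $r=\rho$. ∎

Part (b) confirms Rosset's conjectured event count under these assumptions, up to logarithmic factors. By part (a), any method that lists the entire surface handles about $\sqrt n$ times as many cells as Algorithm 1.

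## 6. Examples

**Linear and polynomial kernels.** Here (A1) is immediate. Assumption (A3) holds when the conditional quantiles belong to the model, with coefficients bounded over $T$.

**The Gaussian kernel.** Let $K(x,x')=e^{-\gamma|x-x'|^2}$ with $\gamma$ fixed. Differentiating the reproducing identity gives

$$\|\partial^\alpha h\|_\infty\le(4\gamma)^{|\alpha|/2}\sqrt{\alpha!}\,\|h\|,$$

so Taylor polynomials establish (A1).

Suppose the functions $q_\tau$ extend holomorphically, with a uniform bound, to a fixed complex neighborhood of the cube. They need not belong to $\mathcal H$. Truncating the Chebyshev series of $q_\tau(x)e^{\gamma|x|^2}$ gives a polynomial $P$ of degree $O(k)$, with error at most $e^{-k}$ and monomial coefficients of size $e^{O(k)}$. The power series of $K$ shows that $x^\alpha e^{-\gamma|x|^2}$ has squared norm at most $\alpha!/(2\gamma)^{|\alpha|}$. Therefore $P(x)e^{-\gamma|x|^2}$ has squared norm $e^{O(k\log(k+1))}\le Ce^{k^2}$, which proves (A3).

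**Rosset's simulation models.** Both use a Gaussian kernel and an entire regression function $m$ on $[0,1]$. Their conditional quantiles are

$$m(x)+z_\tau\qquad\text{and}\qquad m(x)-(x+1)^2\big(1+\log(1-\tau)\big),$$

where $z_\tau$ is the standard normal quantile. With uniformly distributed covariates, both models satisfy (A1)–(A3). Theorems 7 and 8(a) apply to both, and Theorem 8(b) applies to the first.

## 7. Conclusions and Future Work

Under (A1)–(A3), exact cross validation at all quantiles has the same cost as forming the kernel matrix, up to logarithmic factors. The optimum lies in the part of the surface within about $n^{-1/2}$ of the true quantile function, and that part has only about $n^{3/2}$ cells.

The powers of the logarithm grow with $p$, and we have not optimized them or tested the algorithm numerically. Since a training pattern spans $\lesssim1$ strips, the cross-validated path passes through $\gtrsim n$ patterns. Its true order between $n$ and $n^{3/2}$ remains open. Other open cases are kernels of finite smoothness, the range $\lambda<\lambda_0$, and $k$-fold cross validation, where one response can be critical in several folds at once.

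## Appendix A. Proof of Lemma 2

Members of $\mathcal F$ are within $e^{-4\ell}$ of polynomials of degree at most $D$, and $\|q_\tau-g_\tau\|_\infty\le1/n$. Hence $f$, $f'-f$, $f-q_\tau$ and all convex combinations of $f$ and $q_\tau$ are within $2/n$ of such polynomials. Shifting a boundary vertically by $O(1/n)$ changes a probability by $O(1/n)$.

(a) Enclose the band in a polynomial band of probability $O(s+1/n)$ and use regularity. For the box, use the following consequence of regularity: a set $A$ in the class contains at least $n\Pr(A)/2-2(t+4)$ observations.

(b) We may assume $\delta\ge20/n$. By (M), there is a box $B$ of volume $\gtrsim1$ on which, say, $f'-f\ge\delta/2$. The other sign is symmetric. Let $P$ approximate $f$ within $2/n$. Every observation in

$$\big\{x\in B,\ \ P(x)+2/n<y<P(x)-2/n+\min(\delta/2,\rho)\big\}$$

is counted by $M$. This set lies within $2\rho$ of $q_\tau$, so its probability is $\gtrsim\min(\delta,1)$. The lower bound on counts in (a) finishes the proof.

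(c) Let $g$ be a convex combination of $f$ and $q_\tau$. For $B=\{P>s\}$ or $B=\{P<-s\}$, the counts of $\{x\in B\}$ and $\{x\in B,\ y<g(x)\}$ differ from $n$ times their probabilities by $\lesssim\sqrt n$. For the second set, sandwich $g$ between polynomials. Integrating over $0\le s\le\|P\|_\infty$ gives

$$\Big|\sum_i(1\{y_i<g(x_i)\}-\tau)P(x_i)-n\,\mathbb E\big[(F(g(X)|X)-\tau)P(X)\big]\Big|\lesssim\sqrt n\,\|P\|_\infty. \tag{14}$$

Take $g=f$ and use $|F(f(x)|x)-\tau|\le Cr$.

(d) With $u=f-q_\tau$,

$$\Delta_n(f)=\int_0^1\sum_i\big(1\{y_i<q_\tau(x_i)+su(x_i)\}-\tau\big)u(x_i)\,ds.$$

Replace the last factor by a polynomial, at a cost of $O(1)$, and apply (14). This proves the first assertion. By (A2), $\Delta(f)\le Cr^2$, so $r\lesssim n^{-1/2}$ implies $\Delta_n(f)\lesssim1$.

Conversely, if $r\ge20/n$, then (M) and (A2) give $\Delta(f)\gtrsim r\min(r,1)$. So $\Delta_n(f)\lesssim1$ implies $nr\min(r,1)\lesssim r\sqrt n+1$, and hence $r\lesssim n^{-1/2}$. ∎
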